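# DYNAMIC TIME LAG REGRESSION: HOW MUCH DOES A GOOD FIT FORECAST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Dynamic Time-Lag Regression (DTLR), a predictor outputs a value and one of $n$ lags, and is scored on the date it has selected. The known guarantee for DTLR is optimality for this score. This paper determines how far that guarantee can be turned into a guarantee for forecasting every date, for stationary series under squared loss.

The variance explained on self-selected dates can be $n$ times the variance explained by the best forecast, even when the DTLR mixture model holds exactly. If the cause is a reversible Markov chain, the worst-case factor is $\frac2\pi\ln n+O(1)$. For such causes, a perfect fit of a centered $\pm1$ effect guarantees that a fraction $(\pi-o(1))/\ln n$ of its variance can be forecast, and the constant $\pi$ is optimal. Both constants are attained by Cauchy-type random walks. The second comes from a reverse union bound for reversible chains.

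## 1 INTRODUCTION

Many forecasting tasks involve a cause whose effect arrives after a variable delay. Motivated by solar wind prediction, Chandorkar et al. (2020) introduced DTLR, which learns a value $f(x_t)$ and a lag $g(x_t)$ such that $y_{t+g(x_t)}\approx f(x_t)$. Their Proposition 3.1 identifies, under a Gaussian mixture model, the pair $(f,g)$ with the smallest mean squared error.

This error is measured on dates that the predictor chooses. Several causes may target the same date, and other dates are then never tested. An alarm system, however, needs a forecast for every date. The question is how much forecasting skill a good DTLR score implies.

We answer it at the population level, for all measurable predictors, so the bounds apply to every architecture and training method. The table gives the worst-case ratio of the variance explained on self-selected dates to the variance explained by the best forecast from the cause. All series are stationary.

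| Cause | Any predictor | Exact fit |
|---|---|---|
| Arbitrary | $n$ | $n$ |
| Reversible Markov chain | $\frac2\pi\ln n+O(1)$ | $(\frac1\pi+o(1))\ln n$ |
| Same, with non-negative spectrum | $\frac1\pi\ln n+O(1)$ | $(\frac1{2\pi}+o(1))\ln n$ |

For the stationary Langevin cause of the DTLR benchmarks, we determine the ratio for arbitrary predictors up to a factor two and an additive constant.

**Related work.** The closest work is Chandorkar et al. (2020), whose theory does not compare the two scores. Flexible target dates also appear in video prediction (Jayaraman et al., 2019) and in the assessment of solar wind models by time warping (Samara et al., 2022). In selective prediction, choosing one averaging window in an arbitrary bounded sequence of length $n$ gives squared error $\Theta(1/\log n)$ (Drucker, 2013; Qiao and Valiant, 2019). That setting has a single prediction and no cause series.

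Our upper bound is a maximal inequality for $\max_j|\mathbb E[y_j\mid x_0]|$. For reversible chains, Stein (1961) and Starr (1966) give a constant factor when each effect depends on the chain through one state. Here it may depend on the whole path, and a logarithm becomes necessary. Our reverse union bound concerns moving targets. Earlier bounds for these involve mixing or hitting times (Sousi and Winkler, 2014; Oliveira and Peres, 2019), whereas ours uses only disjointness. Second moment methods determine hitting probabilities up to a factor two (Benjamini et al., 1995), and most of the work for exact fits goes into gaining that factor. We know of no earlier bound on the ratios above other than the trivial factor $n$.

Several tools are borrowed. Maximizing a spectral density over functions of a series is the spectral envelope of Stoffer et al. (1993). We also use last-exit decompositions (Dvoretzky and Erdős, 1951), almost orthogonality (Cotlar, 1955), the Chebyshev expansion of Carne (1985), and a classical lattice Cauchy walk (Spitzer, 1976).

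**Organization of the paper.** Section 2 defines the two scores and converts a DTLR predictor into a forecast. Section 3 states the bounds, and section 4 gives the problems that attain them. The longer proofs are in the appendices.

## 2 SELF-SELECTED DATES AND FORECASTS

### 2.1 Position of the problem

Let $(x_t,y_t)_{t\in\mathbb Z}$ be jointly stationary, with $y_0$ real, centered and square integrable. The effect $y$ is called *binary* if $y_t=\pm1$. Let $\mu$ be the law of $x_0$. Norms and inner products of functions are those of $L^2(\mu)$, and $C$ denotes absolute constants.

After a shift of $y$, the lags are $0,\dots,n-1$, with $n\ge2$. A *predictor* is a function $f\in L^2(\mu)$ together with a measurable lag map $g$. Write $G_t=g(x_t)$ and $\phi(t)=t+G_t$. The DTLR loss (Chandorkar et al., 2020, Eq. 10) and the associated *score* are

$$L=\mathbb E\big(y_{\phi(0)}-f(x_0)\big)^2,\qquad S=\mathbb E\,y_{\phi(0)}^2-L .$$

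The score is the gain over predicting the mean on the same dates. For a binary effect, $S=1-L$.

A *forecast* of $y_0$ may use every cause that could target date $0$. Its largest possible gain over the mean is

$$V=\mathbb E\,\bar y^2,\qquad \bar y=\mathbb E[y_0\mid x_{-n+1},\dots,x_0].$$

The *inflation factor* $\Lambda_n(x)$ is the least constant such that $S\le\Lambda_n(x)V$ for all effects and all predictors.

**Assumption.** Most results concern the following classes. We write $x\in\mathcal R_{2/\pi}$ if $x_t$ is a function of the current state of a stationary reversible Markov chain. We write $x\in\mathcal R_{1/\pi}$ if, in addition, the transition operator $P$ of the chain has non-negative spectrum. Throughout, $\kappa\in\{1/\pi,2/\pi\}$. Let $1-\gamma$ be the norm of $P$ on centered functions, and set

$$m=\min(n,1/\gamma),\qquad \ell=\kappa\ln n+5 .$$

The state space is arbitrary, and $\gamma=0$ is allowed.

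### 2.2 From a predictor to a forecast

Add up the predictions made for date $s$, and count them:

$$Z_s=\sum_{t:\,\phi(t)=s}f(x_t),\qquad N_s=\#\{t:\phi(t)=s\}.$$

If $(\Phi_t)$ is integrable and jointly stationary with $x$, splitting on the value of $G_0$ and shifting time gives

$$\mathbb E\,\Phi_0=\mathbb E\sum_{t:\,\phi(t)=0}\Phi_t .\tag{1}$$

Apply this to $f(x_t)$, to $f(x_t)y_{\phi(t)}$ and to $f(x_t)Z_{\phi(t)}$. We get $\mathbb EZ_0=\mathbb Ef(x_0)$ and

$$S=2\,\mathbb E[Z_0y_0]-\|f\|^2,\qquad \mathbb EZ_0^2=\sum_{t\in\mathbb Z}r_t,\tag{2}$$

where $r_t=r_{-t}=\mathbb E[f(x_0)f(x_t)\mathbf 1\{\phi(t)=\phi(0)\}]$. For $f\equiv1$ this reads

$$\operatorname{Var}N_0=2\sum_{t\ge1}\mathbb P(\phi(t)=\phi(0)).\tag{3}$$

**Lemma 2.1.** *Fix a predictor with $\|f\|>0$, and let $\beta=\operatorname{Var}Z_0/\|f\|^2$.*

*(a) For every effect and every positive $\Lambda\ge\beta$, the forecast $(Z_s-\mathbb EZ_s)/\Lambda$ has gain at least $S/\Lambda$. In particular $S\le\beta V$.*

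*(b) If $\beta>0$, some effect and some rescaling of $f$ give $S=\beta V>0$. If $f$ is bounded, this effect can be binary.*

*Hence $\Lambda_n(x)=\sup_{f,g}\operatorname{Var}Z_0/\|f\|^2$.*

*Proof.* (a) The gain is $2\mathbb E[Z_0y_0]/\Lambda-\operatorname{Var}Z_0/\Lambda^2$, which is at least $S/\Lambda$ by (2).

(b) Given the cause, draw the $y_s$ independently with means $a(Z_s-\mathbb EZ_s)$, where $a>0$. They can be signs if $f$ is bounded and $a$ is small. Then $V=a^2\operatorname{Var}Z_0$, and by (2) the predictor $(a\beta f,g)$ has score $\beta V$. ■

## 3 THEORETICAL ANALYSIS

### 3.1 Arbitrary causes

The model under which DTLR is known to be optimal does not limit inflation.

**Proposition 3.1.** *Every stationary cause has $\Lambda_n(x)\le n$. For every $\alpha>0$, some stationary pair obeys the mixture model of Chandorkar et al. (2020, Eq. 3), with $\sigma=1$ and $\alpha_{jk}=\alpha\delta_{jk}$, and its loss-minimizing predictor has*

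$$L=\frac1{1+\alpha},\qquad S=\frac\alpha{1+\alpha}=nV .$$

*In this example, regression at any fixed lag already gives the best forecast.*

*Proof.* By Cauchy–Schwarz and (1), $\mathbb EZ_0^2\le n\|f\|^2$. The example is Problem I in section 4. ■

### 3.2 Reversible causes

**Theorem 3.2.** *(a) If $x\in\mathcal R_\kappa$, then $\Lambda_n(x)\le\kappa\ln m+4$. In particular, every predictor of a binary effect satisfies*

$$L\ \ge\ 1-(\kappa\ln m+4)\,V .$$

*(b) For each $\kappa$ and $n$, there are an $n$-state chain in $\mathcal R_\kappa$, a binary effect with $V>0$, and a predictor with $S\ge(\kappa\ln n-C)V$.*

*(c) Let $x_{t+1}=(1-\eta)x_t+\mathcal N(0,\varsigma^2I)$ be stationary, in any dimension, with $0<\eta\le1$ and $\varsigma>0$. Then $m=\min(n,1/\eta)$ and*

$$\frac1{2\pi}\ln m-\frac14\ \le\ \Lambda_n(x)\ \le\ \frac1\pi\ln m+4 .$$

*Proof.* In Appendix A for the upper bounds, and Appendix B for the lower bounds. ■

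The process in (c) generates the synthetic DTLR benchmarks. With their $n\le20$ lags, its inflation factor in stationarity is below $5$.

### 3.3 Accurate fits

The effects in Theorem 3.2(b) are noisy, and one might hope that an exact fit rules out inflation. In fact it only halves the worst case.

**Theorem 3.3.** *(a) Let $x\in\mathcal R_\kappa$. Every effect and predictor with $S>0$ satisfy*

$$V\ \ge\ (1-C\delta)\,\frac{2S}{\ell},\qquad \delta=\Big(\frac LS+\frac{\ln\ell}{\ell}\Big)^{1/3}.$$

*(b) For each $\kappa$, there are finite-state causes in $\mathcal R_\kappa$, binary effects and predictors such that, as $n\to\infty$,*

$$L=0,\qquad S=1,\qquad V=\frac{2+o(1)}{\kappa\ln n}.$$

*Proof.* In Appendix C for (a), and Appendix B for (b). ■

The key step gives a statement about Markov chains alone.

**Corollary 3.4 (reverse union bound).** *For every stationary reversible Markov chain and all pairwise disjoint measurable sets $A_1,\dots,A_n$,*

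$$\mathbb P\big(x_t\in A_t\text{ for some }1\le t\le n\big)\ \ge\ \frac{\pi-o(1)}{\ln n}\sum_{t=1}^n\mu(A_t),$$

*where $o(1)$ depends only on $n$. For non-negative spectrum, $\pi$ can be replaced by $2\pi$. Both constants are optimal.*

*Proof.* In Appendix C. ■

### 3.4 Regular time warps

Chandorkar et al. (2020) assume a continuous time warp. A discrete counterpart is that $|G_{t+1}-G_t|\le b$ almost surely, for an integer $b\ge1$. We call such a predictor *$b$-regular*. Regularity and reversibility together remove the dependence on $n$, although neither does so alone.

**Proposition 3.5.** *If $x\in\mathcal R_\kappa$, every $b$-regular predictor satisfies $S\le(4\kappa\ln(2b)+6)V$. For general stationary causes, a $1$-regular predictor of a binary effect can have $S=nV/2>0$.*

*Proof.* In Appendix D for the bound. The example is Problem V. ■

For $b<n$ the order $\ln b$ is optimal, by Theorem 3.2(b) with $b+1$ lags.

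## 4 EXTREMAL PROBLEMS

**Problem I (countdown).** Take independent variables $z_s\sim\mathcal N(0,\frac\alpha{1+\alpha})$, $\xi_s\sim\mathcal N(0,\frac1{1+\alpha})$, and $U$ uniform on $\{0,\dots,n-1\}$. Set

$$y_s=z_s+\xi_s,\qquad G_t=(U-t)\bmod n,\qquad x_t=(G_t,\,z_{t+G_t}).$$

Given $x_t$, the variables $y_t,\dots,y_{t+n-1}$ are independent Gaussians. Their variance is $1/(1+\alpha)$ at lag $G_t$ and $1$ elsewhere. This is the mixture model with all its weight on lag $G_t$.

The optimal predictor reads off the two coordinates of $x_t$, so $L=1/(1+\alpha)$ and $S=\alpha/(1+\alpha)$. But $\bar y=z_0\mathbf 1\{U=0\}$, so $V=S/n$. Moreover $\bar y=\mathbb E[y_0\mid x_{-j}]$ for every lag $j$. The limiting case $\alpha=\infty$ is an exact fit with $S=nV$.

**Problems II and III (Cauchy walks).** Let $R_t$ be a symmetric random walk on $\mathbb Z$ with $R_0=0$. Its step has the following characteristic function on $[-\pi,\pi]$.

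| Problem | $\psi(\theta)$ | Class |
|---|---|---|
| II | $e^{-\lvert\theta\rvert}$ | $\kappa=1/\pi$ |
| III | $\cos\theta/(1+\lvert\sin\theta\rvert)$ | $\kappa=2/\pi$ |

The first function has the positive Fourier coefficients $(1-(-1)^je^{-\pi})/(\pi(1+j^2))$. The second is $\Gamma(\cos\theta)$, where $\Gamma(z)=z/(1+\sqrt{1-z^2})$ is the generating function of the time a simple random walk takes to reach $1$. So both define step laws.

The cause is the stationary chain $x_t=(x_0+R_t)\bmod n$, with $x_0$ uniform, and the lag is $g(x)=x$. The chain is reversible. Its eigenvalues are values of $\psi$, so they are positive in Problem II.

**Problem IV (Langevin cause).** Let $X_t$ be the first coordinate of the process in Theorem 3.2(c), rescaled to have variance $1/(2\eta)$. Let $H$ be an independent two-sided version of the Brownian first-passage process. It is increasing, and its increment over an interval of length $r$ has the law of $r^2/\zeta^2$, with $\zeta$ standard normal. With $U$ independent and uniform on $[0,n)$, set

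$$G_t=\lfloor U+H(X_t)\rfloor\bmod n .$$

Each realization of $(U,H)$ gives a lag map that is a step function of one coordinate.

**Problem V (triangle wave).** Let $x_t=G_t$ cycle through $n-1,n-2,\dots,0,1,\dots,n-2$, with a uniform phase. In each period, $n$ causes target one date and the other $n-2$ target distinct dates. Hence

$$\operatorname{Var}N_0=\frac{n^2+n-2}{2n-2}-1=\frac n2,$$

and Lemma 2.1(b) provides the effect.

## 5 DISCUSSION AND PERSPECTIVES

A DTLR score implies a forecasting guarantee whose strength depends on the dynamics of the cause. A cause with an internal clock can target one date $n$ times. A reversible cause loses only a bounded amount on each dyadic time scale. The Cauchy walks are extremal because their lag moves by about $t$ in time $t$, on every scale at once.

These are worst-case results, and they do not show that the published solar wind scores are inflated. Solar rotation does act as a clock, however, which supports evaluating such models on all dates. Theorem 3.3 is asymptotic, and we claim no numerical consequence of it for small $n$.

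Two questions remain: the exact constant for the Langevin cause, and the optimal constant for a fixed positive value of $L/S$.

## APPENDIX A PROOF OF THE UPPER BOUNDS IN THEOREM 3.2

By Lemma 2.1 it suffices to bound $\operatorname{Var}Z_0$. Since $f$ and $g$ are functions of the underlying chain, we may take $x$ to be that chain. The same applies in Lemmas C.1 and C.2 and in Appendix D.

Let $f_j=f\mathbf 1\{g=j\}$ and $u_j=f_j-\mathbb Ef_j(x_0)$. Since $Z_0=\sum_jf_j(x_{-j})$, reversibility gives

$$\operatorname{Var}Z_0=\sum_{j,j'}\langle u_j,P^{|j-j'|}u_{j'}\rangle .$$

For $0\le k<2n$, let $\theta_k=k\pi/n$ and

$$q_k(\lambda)=\sum_{t=-n+1}^{n}\lambda^{|t|}e^{-it\theta_k}=\big(1-(-1)^k\lambda^n\big)\frac{1-\lambda^2}{1-2\lambda\cos\theta_k+\lambda^2}.$$

The second expression is a geometric sum, extended by continuity at $\lambda=\pm1$. Fourier inversion gives $\lambda^{|t|}=\frac1{2n}\sum_kq_k(\lambda)e^{it\theta_k}$ for $|t|<n$. Therefore

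$$\operatorname{Var}Z_0=\frac1{2n}\sum_k\langle F_k,q_k(P)F_k\rangle,\qquad F_k=\sum_je^{ij\theta_k}u_j .\tag{4}$$

The function $F_k$ is the centered version of $fe^{i\theta_kg}$, so $\|F_k\|\le\|f\|$.

We now bound $q_k$ for $|\lambda|\le1-\gamma$. Its definition gives $q_k\le2m$. Cauchy–Schwarz gives $2\lambda\cos\theta+(1-\lambda^2)|\sin\theta|\le1+\lambda^2$. Together with completing the square, this yields

$$1-2\lambda\cos\theta+\lambda^2\ \ge\ \max\big((1-\lambda^2)|\sin\theta|,\ \sin^2\theta\big).$$

Also $|\lambda|^n(1-\lambda^2)\le2(1-|\lambda|)e^{-n(1-|\lambda|)}\le1/n$. Hence

$$q_k(\lambda)\le\Psi(\theta_k)+\frac{\mathbf 1\{k\ne0,n\}}{n\sin^2\theta_k},\qquad\Psi(\theta)=\min\Big(2m,\frac1{|\sin\theta|}\Big),$$

where the last term of the bound is omitted for $k=0,n$. If $\lambda\ge0$, we may redefine $\Psi(\theta)=1$ wherever $\cos\theta\le0$.

Since $\sum_{k=1}^{n-1}\sin^{-2}\theta_k=(n^2-1)/3$, the second term averages to at most $1/3$.

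For the first term, match each $\theta_k\notin\{0,\pi\}$ with the adjacent grid interval on the side of the nearest multiple of $\pi$. These intervals are distinct, and $\Psi\ge\Psi(\theta_k)$ on each. Thus

$$\frac1{2n}\sum_k\Psi(\theta_k)\le\frac{\Psi(0)+\Psi(\pi)}{2n}+\frac1{2\pi}\int_{-\pi}^{\pi}\Psi .$$

Splitting at $1/(2m)$ gives $\int_0^{\pi/2}\Psi\le1+\ln\cot\frac1{4m}\le1+\ln(4m)$. By (4) and the spectral theorem, $\operatorname{Var}Z_0/\|f\|^2$ is at most

$$\tfrac13+2+\tfrac2\pi(1+\ln 4m)\ \text{ in }\mathcal R_{2/\pi},\qquad \tfrac13+\tfrac32+\tfrac12+\tfrac1\pi(1+\ln4m)\ \text{ in }\mathcal R_{1/\pi}.$$

Both are below $\kappa\ln m+4$, which proves (a). Adding the squared mean, we also obtain

$$\mathbb EZ_0^2\le\ell\,\|f\|^2 .\tag{5}$$

The chain in (c) is reversible. The Hermite polynomials diagonalize it, with eigenvalues $(1-\eta)^k$. So it lies in $\mathcal R_{1/\pi}$ with $\gamma=\eta$. ■

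## APPENDIX B ANALYSIS OF PROBLEMS II–IV

### B.1 Proof of Theorem 3.2(b)

Let $\nu_t=\mathbb P(R_t=-t)=\frac1{2\pi}\int_{-\pi}^\pi\psi(\theta)^te^{it\theta}d\theta$. We claim that

$$\nu_t=\frac\kappa{2t}+O(t^{-2}).\tag{6}$$

In Problem II, direct integration gives $\nu_t=(1-(-1)^te^{-\pi t})/(2\pi t)$.

In Problem III the integrand has period $\pi$, so $\nu_t=\frac2\pi\int_0^{\pi/2}\psi^t\cos(t\theta)\,d\theta$. On $(0,\pi/2)$ we have $\psi'=-1/(1+\sin\theta)$ and $(\ln\psi)'=-1/\cos\theta$. Hence $(1-\theta)_+\le\psi\le e^{-\theta}$. Comparing with $\int_0^\infty e^{-t\theta}\cos(t\theta)\,d\theta=1/(2t)$ gives

$$\Big|\nu_t-\frac1{\pi t}\Big|\le\frac2\pi\Big(\frac1t-\frac1{t+1}\Big).$$

This proves (6). If $x_0\ge t$ and $R_t=-t$, then $\phi(t)=\phi(0)$. By (3),

$$\operatorname{Var}N_0\ge2\sum_{t=1}^{n-1}\Big(1-\frac tn\Big)\nu_t\ge\kappa\ln n-C .$$

The sum is positive, and Lemma 2.1(b) with $f\equiv1$ concludes. ■

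### B.2 Proof of Theorem 3.3(b)

Let $c=\mathbb P(N_0\ge1)$. Each targeted date has exactly one last cause, so (1) gives

$$c=\mathbb P(\phi(t)\ne\phi(0)\text{ for all }t\ge1).$$

Let $\rho_j=\mathbb P(R_t\ne-t\text{ for }1\le t\le j)$. Conditioning on $x_0=j$ gives $c\le\frac1n\sum_{j<n}\rho_j$.

Splitting on the last zero of the walk $R_t+t$ in $[0,j]$ gives $\sum_{t=0}^j\nu_t\rho_{j-t}=1$. Since $\rho$ is non-increasing, $\rho_j\le1/\sum_{t=0}^j\nu_t$. Use (6) for $j\ge n/\ln^2n$, and $\rho_j\le1$ for smaller $j$. Then

$$c\le\frac{2+o(1)}{\kappa\ln n}.\tag{7}$$

Append to the state an independent fair sign $\epsilon$ that stays constant in time. The cause remains in $\mathcal R_\kappa$. Set $y_s=\epsilon$ when $N_s\ge1$, and let the other $y_s$ be independent fair signs.

The predictor $f=\epsilon$ has $L=0$ and $S=1$. On the other hand $\bar y=\epsilon\mathbf 1\{N_0\ge1\}$, so $V=c$. The lower bound matching (7) is Theorem 3.3(a). ■

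For an irreducible example, let the sign flip with a small probability $a$ at each step and use $y_s=\epsilon_s$ on targeted dates. Then $V$ is unchanged and $L\le4na$.

### B.3 Proof of the lower bound in Theorem 3.2(c)

Fix $1\le t\le m$. The increment $X_t-X_0$ is a centered Gaussian with variance $v_t=(1-(1-\eta)^t)/\eta$, and $t(1-\eta t/2)\le v_t\le t$.

Averaged over $H$, the variable $D=H(X_0)-H(X_t)$ is symmetric, and $|D|$ is $v_t$ times the square of a standard Cauchy variable. On $(0,\infty)$ its density is

$$d_t(z)=\frac{\sqrt{v_t}}{2\pi\sqrt z\,(v_t+z)},$$

which is log-convex and therefore convex.

The variable $U'=(U+H(X_0))\bmod n$ is uniform and independent of $D$. Its integer part is $G_0$, and we denote its fractional part by $F$. If $G_0\ge t$ and $\lfloor F-D\rfloor=-t$, then $\phi(t)=\phi(0)$. These two events are independent. By Jensen's inequality, the second has probability

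$$\int(1-|z-t|)_+\,d_t(z)\,dz\ \ge\ d_t(t)\ \ge\ \frac{1-\eta t/2}{4\pi t}.$$

Apply (3) for each realization of $(U,H)$. The average of $\operatorname{Var}N_0$ is at least

$$\frac1{2\pi}\sum_{1\le t\le m}\frac{1-t/n-\eta t/2}{t}\ \ge\ \frac{\ln m-3/2}{2\pi}\ \ge\ \frac{\ln m}{2\pi}-\frac14 .$$

Some realization does at least as well as the average, and Lemma 2.1 concludes. ■

## APPENDIX C PROOF OF THEOREM 3.3(a) AND COROLLARY 3.4

By (5), the second moment method shows that a date is targeted with probability at least $1/\ell$. We need $2/\ell$ asymptotically. Say that two causes *collide* if they target the same date. The gain comes from showing that, given the present state, the expected numbers of past and future collisions differ by much less than $\ell$ in mean square.

Fix $g$ and a measurable set $B$ with $\mu(B)>0$. Write $\Delta_t=G_t-G_0$. On functions supported in $B$, define

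$$Wu(x)=\mathbf 1_B(x)\sum_{t\ge1}\mathbb E_x\big[u(x_t)\mathbf 1\{\Delta_t=-t\}\big].$$

Only $t<n$ contributes. By reversibility, $W^*$ is given by the same formula with $\Delta_t=t$.

Applying (2) and (5) with $f=u$ shows that $0\le I+W+W^*\le\ell I$ as quadratic forms. Since $|Wu|\le(I+W+W^*)|u|$ pointwise, we also have $\|W\|\le\ell$.

Let $E_t$ be the event $\{x_0\in B,\ x_t\in B,\ \Delta_t=-t\}$, and let $J=\sum_{t\ge1}\mathbf 1_{E_t}$. The Markov property gives

$$\mathbb EJ^2=\langle\mathbf 1_B,(W+2W^2)\mathbf 1_B\rangle\le3\ell^2\mu(B).\tag{8}$$

### C.1 Past and future collisions nearly balance

**Lemma C.1.** *The function $a=(W-W^*)\mathbf 1_B$ satisfies $\|a\|^2\le C\mu(B)\,\ell\ln\ell$.*

*Proof.* **Splitting into scales.** Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/2,2]$, with $\sum_{k\ge0}\chi(t/2^k)=1$ for $t\ge1$. Put

$$\chi_k(t)=\chi(t/2^k),\qquad M_k(z)=\sum_t\chi_k(t)z^t .$$

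For $|z|\le1$ we have $|M_k(z)|\le2^{k+1}$. The coefficients of $(1-z)^3M_k(z)$ are third differences of $\chi_k$. There are $O(2^k)$ of them, each of size $O(2^{-3k})$. Hence

$$|M_k(z)|\le C\,2^k\big(1+2^k|1-z|\big)^{-3}\qquad(|z|\le1).\tag{9}$$

Define $a_k$ by inserting the weight $\chi_k(t)$ in the sums defining $a$. Then $a=\sum_ka_k$, with $O(\ell)$ non-zero terms.

Let $e_\theta=\mathbf 1_Be^{i\theta g}$. Writing $\mathbf 1\{\Delta_t=\mp t\}=\frac1{2\pi}\int e^{i\theta(\Delta_t\pm t)}d\theta$ gives

$$a_k=\frac1{2\pi}\int_{-\pi}^{\pi}\overline{e_\theta}\,v_{k,\theta}\,d\theta,\qquad v_{k,\theta}=\big[M_k(e^{i\theta}P)-M_k(e^{-i\theta}P)\big]e_\theta .$$

Let $\omega_k(\theta)=2^k(1+2^k|\sin\theta|)^{-2}$, so that $\int\omega_k\le C$. For real $\lambda$, we have $|1-\lambda e^{i\theta}|=|1-\lambda e^{-i\theta}|\ge|\sin\theta|$. By (9) and the spectral theorem,

$$\|v_{k,\theta}\|\le C\omega_k(\theta)\sqrt{\mu(B)},\qquad\|(I-e^{i\theta}P)v_{k,\theta}\|\le C2^{-k}\omega_k(\theta)\sqrt{\mu(B)}.\tag{10}$$

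In particular $\|a_k\|^2\le C\mu(B)$.

**Distant scales are almost orthogonal.** Let $j\le k$. The pair $(x_0,x_t)$ is exchangeable, so

$$\langle a_j,a_k\rangle=\sum_t\chi_j(t)\,\mathbb E\big[\mathbf 1_{E_t}\big(a_k(x_0)-a_k(x_t)\big)\big].$$

On $E_t$ we have $\overline{e_\theta}(x_t)=e^{it\theta}\,\overline{e_\theta}(x_0)$. With $T=2^{j+1}$ and $Y_t^\theta=e^{it\theta}v_{k,\theta}(x_t)$, it follows that

$$|\langle a_j,a_k\rangle|\le\frac1{2\pi}\int_{-\pi}^{\pi}\mathbb E\Big[J\max_{1\le t\le T}|Y^\theta_t-Y^\theta_0|\Big]d\theta .\tag{11}$$

Fix $\theta$, and put $v=v_{k,\theta}$ and $d=\|(I-e^{i\theta}P)v\|$. In the Doob decomposition of $Y^\theta$, each drift increment has $L^2$ norm $d$. Each martingale increment has squared norm $\|v\|^2-\|Pv\|^2\le2\|v\|d$. Doob's $L^2$ inequality and (10) give

$$\Big\|\max_{1\le t\le T}|Y^\theta_t-Y^\theta_0|\Big\|_2\le Td+2\sqrt{2T\|v\|d}\le C\,2^{(j-k)/2}\,\omega_k(\theta)\sqrt{\mu(B)} .$$

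Insert this and (8) into (11), using Cauchy–Schwarz. Together with the bound on $\|a_k\|$, we obtain

$$|\langle a_j,a_k\rangle|\le C\mu(B)\min\big(1,\ \ell\,2^{-|k-j|/2}\big).$$

The sum over $k$ is at most $C\mu(B)\ln\ell$, and there are $O(\ell)$ values of $j$. ■

### C.2 The probability that a date is targeted

Keep each time $t$ with probability $p$, independently of everything else. Let $c_B$ be the probability that some kept $t$ has $x_t\in B$ and $\phi(t)=0$.

**Lemma C.2.** *If $\delta^3\ge\ln\ell/\ell$ and $p=2/(1+\delta\ell)$, then*

$$c_B\ge\frac{2\mu(B)}{(1+C\delta)^2\,\ell}.$$

*Proof.* Put $\tau=\delta\ell$. Since $\ell\ge5$, we have $\tau>1$ and so $p<1$.

Let $h(x)=p\,\mathbf 1_B(x)\,\mathbb E_x(1-p)^J$. Given $x_0=x$, this is the probability that $0$ is the last kept time with state in $B$ that targets $\phi(0)$. By (1), $c_B=\langle\mathbf 1_B,h\rangle$.

Start from $x\in B$. Either no $t\ge1$ for which $E_t$ holds is kept, or there is a last kept one. The Markov property turns this alternative into

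$$Qh=\mathbf 1_B,\qquad Q=p^{-1}I+W .$$

Set $K=Q+Q^*=\tau I+(I+W+W^*)$, so that $\tau I\le K\le(\tau+\ell)I$. Then

$$\langle h,Kh\rangle=2c_B,\qquad\langle\mathbf 1_B,Kh\rangle=2\mu(B)+\langle a,h\rangle .$$

The first identity gives $\|h\|^2\le2c_B/\tau$. Apply Cauchy–Schwarz for the form $K$ to the second:

$$2\mu(B)\le\sqrt{2c_B}\,\Big(\sqrt{(\tau+\ell)\mu(B)}+\frac{\|a\|}{\sqrt\tau}\Big).$$

By Lemma C.1, the bracket is at most

$$\sqrt{\ell\mu(B)}\,\Big(\sqrt{1+\delta}+C\sqrt{\tfrac{\ln\ell}{\delta\ell}}\Big)\le(1+C\delta)\sqrt{\ell\mu(B)} .$$

Squaring gives the claim. ■

### C.3 Conclusion

*Proof of Theorem 3.3(a).* We may assume $\delta\le1$, since otherwise the bound is trivial. Keep times with probability $p=2/(1+\delta\ell)$. Let $M$ be the largest $|f(x_t)|$ over kept $t$ with $\phi(t)=0$, and $M=0$ if there is none.

Applying Lemma C.2 to each level set $\{f^2>r\}$ gives

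$$\mathbb EM^2=\int_0^\infty c_{\{f^2>r\}}\,dr\ \ge\ \frac{2\|f\|^2}{(1+C\delta)^2\ell}.$$

On the other hand,

$$M\le|\bar y|+\Big(\sum_{t\text{ kept}:\ \phi(t)=0}(f(x_t)-\bar y)^2\Big)^{1/2}.$$

The times with $\phi(t)=0$ and their values $f(x_t)$ are determined by the observed causes $x_{-n+1},\dots,x_0$. By the conditional Jensen inequality and (1), the sum therefore has expectation at most $pL$. Minkowski's inequality gives

$$\sqrt{\mathbb EM^2}\le\sqrt V+\sqrt{pL}.$$

Finally, $\sqrt S\le(\mathbb Ey_{\phi(0)}^2)^{1/2}\le\|f\|+\sqrt L$. Using $L\le\delta^3S$ and $p\le2/(\delta\ell)$, we get

$$\sqrt{\frac{V\ell}2}\ \ge\ \frac{\|f\|}{1+C\delta}-\sqrt{\frac L\delta}\ \ge\ \sqrt S\,\Big(\frac{1-\delta}{1+C\delta}-\delta\Big).$$

This proves the claim after enlarging $C$. ■

*Proof of Corollary 3.4.* Take $B=\bigcup_tA_t$, with $g=n-t$ on $A_t$ and $g=0$ outside $B$. The event in the corollary is that some cause with state in $B$ targets date $n$. Its probability is at least $c_B$, so Lemma C.2 with $\delta=(\ln\ell/\ell)^{1/3}$ gives both bounds.

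For optimality, take $A_t=\{n-t\}$ in Problems II and III. These sets partition the state space, and the probability of the event is bounded by (7). ■

## APPENDIX D PROOF OF PROPOSITION 3.5

We bound $\mathbb EZ_0^2=\sum_tr_t$. Replacing $f$ by $|f|$, we may assume $f\ge0$, so that every $r_t\ge0$. Let $n'=16b^4$.

**Short times.** For $0\le j<n'$, consider the lag map $g_j=(g+j)\bmod n'$. If times $0$ and $t\in[0,n')$ collide for $g$, they also collide for $g_j$ whenever $g_j(x_0)\ge t$. This holds for exactly $n'-t$ values of $j$. Apply (5) with $n'$ lags to each $g_j$ and average:

$$\sum_{t\in\mathbb Z}\Big(1-\frac{|t|}{n'}\Big)_+r_t\le(\kappa\ln n'+5)\|f\|^2 .$$

**Long times.** For $t\ge1$ we have $r_t=\sum_j\langle f_j,P^tf_{j-t}\rangle$, where $f_j=f\mathbf 1\{g=j\}$. Following Carne (1985), write $P^t=\mathbb E\,T_{|\Sigma_t|}(P)$. Here $\Sigma_t$ is a sum of $t$ independent fair signs, and $T_k$ is the Chebyshev polynomial of degree $k$, so $\|T_k(P)\|\le1$.

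By regularity, $\langle f_j,T_k(P)f_{j-t}\rangle=0$ when $k<t/b$. Cauchy–Schwarz and Hoeffding's inequality give

$$r_t\le\mathbb P(|\Sigma_t|\ge t/b)\,\|f\|^2\le2e^{-t/(2b^2)}\|f\|^2 .$$

Since $\sum_{t\ge1}te^{-zt}\le z^{-2}$ for $z>0$, it follows that

$$\sum_{t\in\mathbb Z}\frac{|t|}{n'}\,r_t\le\frac{16b^4}{n'}\|f\|^2=\|f\|^2 .$$

Adding the two bounds gives $\mathbb EZ_0^2\le(4\kappa\ln(2b)+6)\|f\|^2$, and Lemma 2.1(a) concludes. ■
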